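# Smooth and analytic sums of hermitian squares on bounded regular noncommutative semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal D$ be the set of tuples of self-adjoint operators satisfying finitely many noncommutative (nc) polynomial inequalities. We assume that $\mathcal D$ is bounded and *regular*, meaning that a uniform Mangasarian–Fromovitz condition holds. Convexity is not assumed. We prove three results.

1. Every nc polynomial, and more generally every real analytic nc function, that is positive semidefinite on $\mathcal D$ equals a countable weighted sum of hermitian squares of real analytic nc functions. The same holds with "smooth" in place of "real analytic".
2. If a positive semidefinite nc function is of class $C^\beta$ with $\beta>2$, the squares can be approximated by polynomials of degree $d$ at the rate $d^{-\beta/2}$ in the weighted norm. When $\beta/2$ is not an integer, they are of class $C^{\beta/2}$ away from the boundary. The factor $1/2$ is optimal.
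3. On the nc ball, the nc polydisc and bounded free spectrahedra, the passage from the rate $d^{-\beta}$ to the rate $d^{-\beta/2}$ costs a constant depending only on $\beta$.

In (1), polynomial squares do not suffice even for a linear objective, and the commutative analog is false. The proofs replace the one-step flat extension of a Hankel matrix by a gradual one.

*Mathematics Subject Classification.* Primary 13J30, 46L52; Secondary 90C22, 47A63, 41A17.

## 1. Introduction

An nc polynomial that is positive semidefinite on all tuples of self-adjoint matrices is a sum of hermitian squares [Hel02, McC01]. Cafuta, Klep and Povh [CKP12] proved that this survives on the nc ball and the nc polydisc. There, positive semidefiniteness yields a weighted sum of squares of about half the degree, so the minimal eigenvalue has an exact certificate. This paper asks how much of that phenomenon depends on convexity, and how much on the objective being a polynomial.

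### 1.1. Motivation

For general archimedean constraints, the Positivstellensatz of Helton and McCullough [HM04] requires strict positivity. It certifies every number below the minimum, but not the minimum itself. Exact certificates are known for free spectrahedra [HKM12], for operator pencils and operator coefficients [Zal17, JKM26], and for rational functions on such convex sets [Pas18, Vol21, JKV26]. They are also known for special relations, such as those defining isometries [HMP04] or certain free products of groups [JKM26]. We know of no published exact certificate under a general constraint qualification.

A classical inequality suggests what to expect. If $X,Y$ are positive and invertible and $Y^2\succeq X^2$, then $Y\succeq X$, because

$$Y-X=2\int_0^\infty e^{-t(X+Y)}\,(Y^2-X^2)\,e^{-t(X+Y)}\,dt .$$

This is an infinite weighted sum of squares with analytic coefficients. No polynomial certificate exists (Example 5.3). We show that every polynomial inequality on a bounded regular set has a proof of this kind.

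The content lies in the smoothness of the coefficients, since $F=(F^{1/2})^2$ is always a continuous certificate. In commuting variables the situation is as follows. A nonnegative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions [FP78], and on the line $C^{2m}$ gives $C^m$ [Bon05]. In four or more variables, even $C^\infty$ does not give $C^2$ [BBCP06]; see also [KS21].

### 1.2. Contribution

Our main result is the Nichtnegativstellensatz 3.1, which concerns functions positive semidefinite at all operator points of a bounded regular set.

First, analytic functions have analytic certificates, and smooth functions have smooth ones. This covers every polynomial objective on nonconvex sets such as the nc $\ell^4$-ball, or the polydisc with the extra constraints $\|[X_j,X_l]\|\le\epsilon$, where $\epsilon>0$.

Second, the rule "half the degree" becomes "half the derivatives" at every order $\beta>2$, in the sense of weighted polynomial approximation. The commutative barrier at order four is absent.

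Third, on the ball, the polydisc and bounded free spectrahedra, the estimate is independent of the number of variables and of all matrix sizes (Theorem 4.1).

The outline of the proof is that of [CKP12, HKM12]: separation, modification of the functional, and the Gelfand–Naimark–Segal (GNS) construction. Our separating functional is not positive, however, and its norm is uncontrolled. We correct it gradually along the degree filtration and show that the resulting error is quadratic in the size of a commutator (Lemma 3.4). Damping along this filtration was used for another purpose by Coudron and Vidick [CV15], and the quadratic error resembles the IMS localization formula [CFKS87].

### 1.3. Reader's guide

Section 2 contains definitions and approximation tools. The main theorem is stated and proved in §3. Section 4 treats convex sets, and §5 gives consequences and examples.

## 2. Notation and preliminaries

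### 2.1. Regular nc semialgebraic sets

Let $\mathcal P=\mathbb C\langle x_1,\dots,x_n\rangle$, with the involution fixing each $x_j$, and let $\mathcal P_d$ consist of the polynomials of degree at most $d$. The letters $a,b,c,w$ denote words. A *tuple* $X$ consists of $n$ bounded self-adjoint operators on a separable complex Hilbert space, possibly finite-dimensional, and $\|X\|=\max_j\|X_j\|$. Identity tensor factors are suppressed. We write $D^k$ for Fréchet derivatives.

The constraints are collected in one hermitian block diagonal matrix $s\in\mathcal P^{\ell\times\ell}$ *whose first block is* $1$. Let $\mathcal D$ be the class of tuples with $s(X)\succeq0$. Let $\mathcal D^\circ$ be the subclass on which $s(X)$ is invertible.

**Definition 2.1.** We call $\mathcal D$ (more precisely, its description $s$) *regular* if there is $\kappa\ge1$ such that each $X\in\mathcal D$ admits a tuple $V$ on the same space with

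$$\|V\|\le\kappa,\qquad \kappa\, s(X)+Ds(X)[V]\succeq 1. \tag{1}$$

This is a uniform form of Robinson's constraint qualification [Rob76]. An algebraic nc Mangasarian–Fromovitz condition was introduced in [AKG+23] to derive optimality conditions. No continuity of $X\mapsto V$ is required here.

**Example 2.2.** Suppose each nonconstant block of $s$ is $1-p$, with $p$ a homogeneous hermitian matrix polynomial of positive degree. Then (1) holds on a bounded $\mathcal D$ with $V=-X$, by Euler's identity. This covers:

- the ball $\sum X_j^2\preceq1$ and the polydisc $X_j^2\preceq1$;
- bounded free spectrahedra given by monic pencils;
- the two nonconvex sets named in §1.2.

For $1-x_1^2-x_2^4$, take $V=-(X_1/2,X_2/4)$.

Unless stated otherwise, *$\mathcal D$ is nonempty, bounded and regular.* Constants $C$ depend only on $s$, and on $\beta$ when it is present. By (1) and Taylor's formula, there are $t_0,c_0>0$ such that

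$$s\big(X+t(V+H)\big)\succeq\tfrac12\big(s(X)+t\big)\qquad(0\le t\le t_0,\ \|H\|\le c_0). \tag{2}$$

In particular, $\mathcal D^\circ$ is dense in $\mathcal D$.

### 2.2. Nc functions and certificates

An *nc function* assigns to each $X\in\mathcal D$ acting on $\mathcal H$ an operator $F(X):\mathbb C^r\otimes\mathcal H\to\mathcal E\otimes\mathcal H$, and respects direct sums and unitary equivalence. Here $\mathcal E$ is a fixed separable Hilbert space. Put $\|F\|=\sup_{X\in\mathcal D}\|F(X)\|$.

All bounds in the following definitions must be independent of $\mathcal H$. Write $\beta=k+\theta$ with $k$ an integer and $0<\theta\le1$. On an open set, $F$ is

- *of class $C^\beta$* if $F,DF,\dots,D^kF$ are bounded and $D^kF$ is $\theta$-Hölder;
- *smooth* if each $D^kF$ is bounded;
- *analytic* if $\|D^kF\|\le M^{k+1}k!$ for some $M$ and all $k\geq 0$.

A function has one of these properties *on $\mathcal D$* if it is norm continuous on $\mathcal D$ and has the property on $\mathcal D^\circ$.

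A *column* is a sequence $G=(g_i)_{i\ge1}$ of $\ell\times r$ nc functions, regarded as one nc function. A *certificate* for an $r\times r$ function $F$ is a column that is a uniform limit of finite polynomial columns and satisfies

$$F=G^*sG:=\sum_i g_i^*\,s\,g_i\quad\text{on }\mathcal D .$$

The series then converges uniformly. Smoothness of a certificate always refers to the whole column. Define

$$E_d(F)=\inf_{p}\|F-p\|,\qquad E^s_d(G)=\inf_P\|s^{1/2}(G-P)\|,$$

where $p\in\mathcal P_d^{r\times r}$ and $P$ runs over finite polynomial columns of degree at most $d$.

### 2.3. Polynomial inequalities

We use the inequalities of Bernstein, Chebyshev and V. Markov [BE95]. They extend to Banach-valued polynomials by applying linear functionals.

**Lemma 2.3.** *Let $P$ be a matrix polynomial of degree at most $d$, and let $X\in\mathcal D$.*

(a) *$\|D^kP(X)\|\le (Cd^2)^k\|P\|/k!$ for $k\geq1$.*

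(b) *If $P$ is a column, then $\|P\|\le C(d+1)\|s^{1/2}P\|$.*

(c) *Suppose $\|H\|\le\mu$ and $\pm\tau Ds(X)[H]\preceq\mu(s(X)+\tau^2)$ for all $\tau>0$. Then $\|D^2P(X)[H,H]\|\le C_\mu d^2\|P\|$.*

*Proof.* (a) Markov's inequality on the segments in (2) bounds $D^kP(X)[W,\dots,W]$ by $(2d^2/t_0)^k\|P\|/k!$ whenever $\|W-V\|\le c_0$. Polarization about $V$ costs a factor $(k/c_0)^k/k!\le(e/c_0)^k$.

(b) By (2), $\|P(X+tV)\|\le C(d+1)\|s^{1/2}P\|$ for $t_0/(2(d+1)^2)\le t\le t_0$. By Chebyshev's inequality, extrapolating to $t=0$ costs an absolute constant.

(c) Taking $\tau=2\mu|t|$ gives $tDs(X)[H]\succeq-\frac12s(X)-2\mu^2t^2$. Put $X(t)=X+tH+\lambda t^2V$. For small $t$,

$$s(X(t))\succeq(\tfrac12-\kappa\lambda t^2)s(X)+(\lambda-2\mu^2)t^2-C(\mu|t|+\kappa\lambda t^2)^2 .$$

Choose $\lambda=(2+4C)\mu^2$. Then $X(t)\in\mathcal D$ for $|t|\le t_1$, where $t_1>0$ depends only on $s$ and $\mu$. Bernstein's inequality for $\varphi\mapsto P(X(t_1\sin\varphi))$ gives

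$$\|D^2P(X)[H,H]+2\lambda DP(X)[V]\|\le(2d/t_1)^2\|P\|.$$

Now apply (a) with $k=1$. ∎

### 2.4. Levels

Given a tuple $X$ on $\mathcal K$, a vector $\eta\in\mathcal K^r$ and $d\ge0$, put $\mathcal V_k=\{p(X)\eta: p\in\mathcal P_k^{1\times r}\}$ and $\mathcal V_{-1}=0$. The *level operator* $N$ of $(X,\eta,d)$ equals $k$ on $\mathcal V_k\ominus\mathcal V_{k-1}$ for $0\le k\le d$, and equals $d+1$ on $\mathcal V_d^\perp$.

Each $X_j$ is self-adjoint and maps $\mathcal V_k$ into $\mathcal V_{k+1}$, so it changes the level by at most one. Let $\Theta=\vartheta(N)$, where $\vartheta$ is integer-valued and $1$-Lipschitz. Then

$$t\mapsto e^{\mathrm it\Theta}Xe^{-\mathrm it\Theta}\quad\text{is a trigonometric polynomial of degree}\le1. \tag{3}$$

By Bernstein's inequality, for $\deg p\le k$ we have

$$\|[\Theta,p(X)]\|\le k\|p(X)\|,\qquad\|[\Theta,[\Theta,p(X)]]\|\le k^2\|p(X)\|. \tag{4}$$

### 2.5. Smoothness and approximation

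The next proposition adapts the classical theorems of Jackson and Bernstein [DL93]; compare [Had78] for continuous functions of operators. It serves only to translate between derivatives and approximation rates.

**Proposition 2.4.**

(a) *If an $r\times r$ nc function $F$ is $C^\beta$, smooth or analytic on $\mathcal D$, then $E_d(F)$ is respectively $O(d^{-\beta})$, rapidly decreasing, or geometrically decreasing.*

(b) *Let $G$ be a uniform limit of finite polynomial columns. If $E_d^s(G)$ decreases rapidly (geometrically), then $G$ is smooth (analytic) on $\mathcal D$. If $E_d^s(G)=O(d^{-\alpha})$ with $\alpha>0$ not an integer, then $G$ is $C^\alpha$ on $\{s\succ\epsilon\}$ for each $\epsilon>0$.*

*Proof.* (a) Let $0\le\sigma<E_d(F)$. For $X\in\mathcal D^\circ$, put
$$K_X=\{p\in\mathcal P_d^{r\times r}:\|F(X)-p(X)\|\le\sigma\}.$$
These sets are closed, and $K_{X\oplus X'}=K_X\cap K_{X'}$. Modulo the polynomials vanishing on $\mathcal D^\circ$, one of them is compact: choose $X$ so that evaluation at $X$ has minimal kernel. Their intersection is empty, because $\mathcal D^\circ$ is dense. Hence some $K_X$ is empty.

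Apply trace duality and replace $X$ by $X\otimes I_{\ell^2}$. We obtain vectors $\eta,\zeta$ of norm at most one with $|\langle F(X)\eta,\zeta\rangle|>\sigma$ and $\langle p(X)\eta,\zeta\rangle=0$ for all $p\in\mathcal P_d^{r\times r}$. The level operator of $(X,\eta,d)$ satisfies $N\eta=0$ and $N\zeta=(d+1)\zeta$. Therefore

$$\langle F(e^{\mathrm itN}Xe^{-\mathrm itN})\eta,\zeta\rangle=e^{\mathrm i(d+1)t}\langle F(X)\eta,\zeta\rangle .$$

If $F$ is $C^\beta$, then (3) and the chain rule bound the $C^\beta$ norm of the left side independently of $d$ and $X$. So $\sigma(d+1)^\beta$ is bounded. The smooth case is the same. In the analytic case we get $\sigma(d+1)^k\le M_1^{k+1}k!$ for all $k$, and we choose $k=\lfloor d/(eM_1)\rfloor$.

(b) Write $G$ as a telescoping series of nearly best approximants, and apply Lemma 2.3(b) and then (a) to its terms. This gives smoothness. In the geometric case it gives, for some $q<1$,
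$$\|D^kG\|\le M\sum_d(d+1)q^d(Cd^2)^k/k!\le M_1^{k+1}k!.$$

For the last assertion, use approximants of degree $2^i$. The set $\{s\succ\epsilon/2\}$ contains a ball of fixed radius about each point of $\{s\succ\epsilon\}$. The $i$-th difference is $O(2^{-i\alpha})$ on these balls. By Bernstein's inequality and polarization, its $k$-th derivative is $O(2^{i(k-\alpha)})$ on the balls of half the radius. Splitting the series at $2^i\approx\|X-X'\|^{-1}$ gives the Hölder estimate. ∎

## 3. A Nichtnegativstellensatz without convexity

### 3.1. Main result

**Theorem 3.1 (Nichtnegativstellensatz).** *Let $\mathcal D$ be nonempty, bounded and regular. Let $F$ be an $r\times r$ nc function with $F(X)\succeq0$ for all $X\in\mathcal D$.*

1. *If $F$ is analytic on $\mathcal D$, in particular if it is a polynomial, then it has a certificate that is analytic on $\mathcal D$.*
2. *If $F$ is smooth on $\mathcal D$, then it has a certificate that is smooth on $\mathcal D$.*
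3. *Let $\beta>2$. If $F$ is $C^\beta$ on $\mathcal D$, or more generally if $E_d(F)=O(d^{-\beta})$, then it has a certificate $G$ with $E_d^s(G)=O(d^{-\beta/2})$. If $\beta/2$ is not an integer, then $G$ is $C^{\beta/2}$ on $\{s\succ\epsilon\}$ for every $\epsilon>0$.*

By Proposition 2.4, it suffices to pass from decay of $E_d(F)$ to decay of $E^s_d(G)$.

Fix $\varrho$ with $\|X\|\le\varrho-1$ on $\mathcal D$. We may assume the following.

> **(B)** The matrix $s$ has an affine linear diagonal block $L$ such that each $\varrho\pm x_j$ is a finite sum of terms $v^*Lv$ with constant vectors $v$.

Indeed, appending the blocks $\varrho\pm x_j$ gives a matrix $\tilde s$ with the same $\mathcal D$, and (1) holds for $\tilde s$ with $\kappa+1$. To return to $s$, write $\varrho\pm x_j=z^2$ using the binomial series, which converges geometrically on $\mathcal D$. Replace each row $g$ of a certificate carrying the weight $z^2$ by $zg$, with weight $1$. Multiplying approximants shows that the new column $G'$ satisfies $E^s_{2d}(G')=O(E^{\tilde s}_d(G)+q^d)$ for some $q<1$. This preserves all three rates.

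### 3.2. Separation argument

Let $\mathcal A$ be the $C^*$-algebra of uniform limits of polynomials on $\mathcal D$. A *test datum* consists of a bounded hermitian functional $\phi$ on $M_r(\mathcal A)$ and finitely many pairs $(Y_d,\eta_d)$, $0\le d\le m$. Here $Y_d\in\mathcal D$ acts on $\mathcal K_d$ and $\eta_d\in\mathcal K_d^r$. We require

$$\phi(g^*sg)+\sum_{d=0}^m\big\|s(Y_d)^{1/2}(g-p_d)(Y_d)\eta_d\big\|^2\ge0 \tag{5}$$

for all $g\in\mathcal P^{\ell\times r}$ and $p_d\in\mathcal P_d^{\ell\times r}$.

**Proposition 3.2.** *Let $F\in M_r(\mathcal A)$ be hermitian, and let $\varepsilon_d\geq0$ satisfy $\varepsilon_d=O(d^{-\alpha})$ for some $\alpha>1$. Suppose every test datum satisfies*

$$\phi(F)\ge-\sum_d\varepsilon_d^2\|\eta_d\|^2. \tag{6}$$

*Then $F$ has a certificate with $E_d^s(G)\le\varepsilon_d$ for all $d$.*

*Proof.* Fix $m\geq1$. In $M_r(\mathcal A)_{\rm sa}^{m+2}$, consider the elements

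$$\Big(G^*sG,\ \big((G-P_d)^*s(G-P_d)+Z_d\big)_{0\le d\le m}\Big),$$

where $G$ and $P_d$ are finite polynomial columns, $\deg P_d\le d$, and $Z_d\succeq0$. Stacking columns shows that they form a convex cone.

If $(F,\varepsilon_0^2,\dots,\varepsilon_m^2)$ were outside its closure, Hahn–Banach would give a separating functional $(\phi,\rho_0,\dots,\rho_m)$. Each $\rho_d$ is positive, so by GNS it has the form $f\mapsto\langle f(Y_d)\eta_d,\eta_d\rangle$. Moreover $Y_d\in\mathcal D$, since $s$ is positive in $M_\ell(\mathcal A)$. This would be a test datum violating (6).

Hence there are columns $G^m,P_d^m$ with
$$\|F-G^{m*}sG^m\|\le1/m,\qquad\|s^{1/2}(G^m-P_d^m)\|\le\varepsilon_d+1/m\quad(d\le m).$$
Regard them as elements of $\ell^2\otimes\mathcal P^{\ell\times r}$. After applying one unitary of $\ell^2$ to all of them, we may assume that $P_d^m$ is supported in the first $\sum_{k\le d}\dim\mathcal P_k^{\ell\times r}$ coordinates. For fixed $d$, the $P_d^m$ are then bounded in a finite-dimensional space for the seminorm $\|s^{1/2}\cdot\|$. A diagonal subsequence gives limits $P_d$ with

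$$\|s^{1/2}(P_d-P_{d'})\|\le\varepsilon_d+\varepsilon_{d'},\qquad\|F-P_d^*sP_d\|\le\varepsilon_d(2\|F\|^{1/2}+\varepsilon_d).$$

By Lemma 2.3(b) and $\alpha>1$, the sequence $P_{2^i}$ converges uniformly. Its limit is the required certificate. ∎

### 3.3. Gradual flat extensions

Fix a test datum. We shall construct a point $A\in\mathcal D$ and a vector whose moments differ from $\phi$ by an amount controlled by the $\eta_d$ alone.

#### 3.3.1. Cutoffs

Let $N_d$ be the level operator of $(Y_d,\eta_d,d)$, and let $V_d$ satisfy (1) at $Y_d$. Take finitely many copies of each $(\mathcal K_d,Y_d,\eta_d,N_d,V_d)$. For each copy $\iota$, choose a real function $\chi_\iota$ and a number $t_\iota\in[0,t_0]$. We require that

$$\text{for each } d,\text{ some copy }\iota\text{ of }\mathcal K_d\text{ has }\chi_\iota(d+1)=2. \tag{7}$$

Let $\mathcal K,Y,\eta,V$ be the direct sums over all copies, and define

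$$\chi=\bigoplus_\iota\chi_\iota(N_\iota),\quad T=\bigoplus_\iota t_\iota,\quad Y'=Y+TV,\quad\delta_j=Y_j'\chi-\chi Y_j .$$

By (2),

$$s(Y')\succeq\tfrac12\big(s(Y)+T\big). \tag{8}$$

For a matrix polynomial $g$ with $r$ columns, write $\hat g=g(Y)\eta$. On the copy in (7), the operator $1-\frac12\chi$ has range in the levels $\le d$. Thus the component of $(1-\frac12\chi)\hat g$ there equals $p_d(Y_d)\eta_d$ for some $p_d$ of degree at most $d$. Inserting these $p_d$ into (5) gives

$$\phi(g^*sg)\ge-\tfrac14\langle s(Y)\chi\hat g,\chi\hat g\rangle\qquad(g\in\mathcal P^{\ell\times r}). \tag{9}$$

#### 3.3.2. GNS construction

On $\mathcal P^{1\times r}$, define the hermitian forms

$$\langle p,q\rangle=\phi(q^*p)+\langle\chi\hat p,\chi\hat q\rangle,\qquad \mathfrak a_j(p,q)=\phi(q^*x_jp)+\langle Y_j'\chi\hat p,\chi\hat q\rangle .$$

Applying (9) to the block $1$ gives $\langle p,p\rangle\ge\frac34\|\chi\hat p\|^2$. Let $\mathcal H$ be the Hausdorff completion, and let $[p]$ be the class of $p$. Then $R[p]=\chi\hat p$ defines an operator $R:\mathcal H\to\mathcal K$ with $\|R\|^2\le4/3$. For a matrix $g$, we write $[g]$ for the vector of classes of its rows.

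**Lemma 3.3.** *The forms $\mathfrak a_j$ define a tuple $A$ on $\mathcal H$ with $\|A\|\le\varrho$ and*

$$A_j[p]=[x_jp]+R^*\delta_j\hat p. \tag{10}$$

*Proof.* By (8) and (9), $\phi(g^*Lg)+\langle L(Y')\chi\hat g,\chi\hat g\rangle\ge0$. Take $g=vp$ and sum as in (B). This gives $\varrho\langle p,p\rangle\pm\mathfrak a_j(p,p)\ge0$, which proves the first claim. Equation (10) follows by pairing with $[q]$, since $Y_j'\chi\hat p=\chi\widehat{x_jp}+\delta_j\hat p$. ∎

#### 3.3.3. The error is quadratic

Let $B$ be a tuple on a space $\mathcal H'$, and let $\nu_j:\mathcal K\to\mathcal H'$ be operators. For a word $w$, put

$$Q_w(B,\nu)=\sum_{w=a\,x_l\,b\,x_j\,c}a(Y)\,\nu_l^*\,b(B)\,\nu_j\,c(Y).$$

Extend this linearly and entrywise to matrix polynomials $f$. Then $Q_f(B,\nu)$ is the lower right corner of

$$\tfrac12D^2f(B\oplus Y)[H_\nu,H_\nu],\qquad H_\nu=\begin{pmatrix}0&\nu\\ \nu^*&0\end{pmatrix}. \tag{11}$$

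**Lemma 3.4.** *For every word $w$ and row $p$,*

$$Rw(A)[p]-w(Y')R[p]=\sum_{w=b\,x_j\,c}\big(Rb(A)R^*-b(Y')\big)\delta_jc(Y)\hat p. \tag{12}$$

*For every square matrix polynomial $f$ and every $g$ of matching size,*

$$\langle f(A)[g],[g]\rangle=\phi(g^*fg)+\langle f(Y')\chi\hat g,\chi\hat g\rangle+\big\langle\big(Q_f(A,R^*\delta)-Q_f(Y',\delta)\big)\hat g,\hat g\big\rangle. \tag{13}$$

*Proof.* Iterating (10) and the definition of $\delta$ gives

$$w(A)[p]=[wp]+\sum_{w=bx_jc}b(A)R^*\delta_jc(Y)\hat p,\qquad w(Y')R[p]=R[wp]+\sum_{w=bx_jc}b(Y')\delta_jc(Y)\hat p .$$

These imply (12). Pair the first identity with $[q]$, pair the second with $R[q]$, and subtract. The result is

$$\langle w(A)[p],[q]\rangle-\langle w(Y')\chi\hat p,\chi\hat q\rangle=\phi(q^*wp)+\sum_{w=bx_jc}\big\langle\delta_jc(Y)\hat p,\ Rb^*(A)[q]-b^*(Y')R[q]\big\rangle .$$

By (12) applied to $b^*$, the last sum equals $\langle(Q_w(A,R^*\delta)-Q_w(Y',\delta))\hat p,\hat q\rangle$. Linearity gives (13). ∎

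We use (13) twice: with $f=s$ to prove that $A$ is feasible, and with $g=I_r$ to compare moments.

#### 3.3.4. Feasibility

For a row $p$, put

$$\Lambda(p)^2=\sum_j\sum_{|c|<\deg s}\|\delta_jc(Y)\hat p\|^2 .$$

**Lemma 3.5.** *There is $c_1>0$, depending only on $s$, with the following property. If*

$$\Lambda(p)^2\le c_1\|T^{1/2}\chi\hat p\|^2\quad\text{for all rows }p, \tag{14}$$

*then $s(A)\succeq\frac14R^*(s(Y)+T)R$. In particular, $A\in\mathcal D$.*

*Proof.* Take $f=s$ in (13). By (8) and (9), the first two terms on the right add up to at least
$$\tfrac14\langle s(Y)\chi\hat g,\chi\hat g\rangle+\tfrac12\|T^{1/2}\chi\hat g\|^2.$$
Since $\|A\|,\|Y'\|\le\varrho$ and $\|R\|^2\le4/3$, the last term has modulus at most $C\sum_p\Lambda(p)^2$, where $p$ runs over the rows of $g$. Take $c_1=1/(4C)$. ∎

#### 3.3.5. Comparing moments

Put $\psi(f)=\langle f(A)[I_r],[I_r]\rangle$. Suppose $\deg f\le k$, and suppose the operators $\tilde\delta_j,\Omega$ on $\mathcal K$ satisfy

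$$\delta_jc(Y)\eta=\tilde\delta_jc(Y)\Omega\eta\qquad\text{whenever }|c|\le k-2. \tag{15}$$

Then (13) gives

$$|\psi(f)-\phi(f)|\le\|f\|\,\|\chi\eta\|^2+\big(\|Q_f(A,R^*\tilde\delta)\|+\|Q_f(Y',\tilde\delta)\|\big)\|\Omega\eta\|^2. \tag{16}$$

Finally, suppose $A\in\mathcal D$, and let $F=\sum_if_i\succeq0$ be a uniformly convergent series of polynomials. Then $\psi(F)\ge0$, so

$$\phi(F)\ge-\sum_i|\psi(f_i)-\phi(f_i)|. \tag{17}$$

It remains to choose the cutoffs.

### 3.4. Proof of Theorem 3.1(1) and (2)

Take one copy of each $\mathcal K_d$, with
$$\chi_d(k)=2e^{-\lambda(d+1-k)},\qquad t_d=\lambda,$$
where $0<\lambda\le\min(1,t_0)$. Conjugation by $\chi$ multiplies the level-raising and level-lowering parts of $Y_j$ by $e^{\pm\lambda}$. These parts have norm at most $\|Y_j\|$, being Fourier coefficients in (3). Hence $\|\chi Y_j\chi^{-1}-Y_j\|\le C\lambda$ and $\|\delta_j\chi^{-1}\|\le C\lambda$.

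Since $\delta_jc(Y)=(\delta_j\chi^{-1})\,c(\chi Y\chi^{-1})\,\chi$, we obtain

$$\Lambda(p)^2\le C\lambda^2\|\chi\hat p\|^2=C\lambda\|T^{1/2}\chi\hat p\|^2 .$$

Fix $\lambda$, depending only on $s$, so that (14) holds. Then $A\in\mathcal D$.

Given $k$, let $\Pi$ be the projection onto the levels $\le k$. Put
$$\Omega=\bigoplus_de^{-\lambda(d-k)_+},\qquad\tilde\delta=\delta\,\Pi\,\Omega^{-1}.$$
Then (15) holds. We have $\|\chi\Pi\Omega^{-1}\|\le2$, so $\|\tilde\delta_j\|\le C$ and $\|\chi\eta\|\le2\|\Omega\eta\|$. By (11), Lemma 2.3(a) and (16),

$$|\psi(f)-\phi(f)|\le C(k+1)^4\|f\|\sum_de^{-2\lambda(d-k)_+}\|\eta_d\|^2\qquad(\deg f\le k).$$

Telescope the best approximants to write $F=\sum_{k\ge0}f_k$, with $\deg f_k\le k$ and $\|f_k\|\le2E_{k-1}(F)$ for $k\ge1$. By (17), condition (6) holds with

$$\varepsilon_d^2=C\sum_k(k+1)^4\|f_k\|\,e^{-2\lambda(d-k)_+}.$$

Splitting the sum at $k=d/2$ shows that $\varepsilon_d$ decreases rapidly, or geometrically, whenever $E_d(F)$ does. Propositions 3.2 and 2.4 finish the proof. ∎

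### 3.5. Proof of Theorem 3.1(3)

The preceding argument loses the factor $k^4$. To avoid this, we use slower cutoffs and show that the defect $\delta$ is tangent to $\mathcal D$.

#### 3.5.1. Choice of cutoffs

Let $K\ge\max(\deg s,1/t_0)$ be an integer, to be fixed below. Call the numbers $h=K,2K,4K,\dots$ *scales*. Define

$$\vartheta_h\equiv h\quad(h\le2K),\qquad\vartheta_h(k)=\min\big((k-h)_+,h\big)\quad(h\ge4K).$$

Let $h_d$ be the largest scale with $2h_d\le d+1$, or $h_d=K$ if there is none. Then $(d+1)/4\le h_d\le K(d+1)$ and $\vartheta_{h_d}(d+1)=h_d$.

Take one copy of $\mathcal K_d$ for each scale $h\le h_d$, with

$$\omega_{d,h}=2h^{\beta-1}h_d^{-\beta},\qquad\chi_{d,h}=\omega_{d,h}\vartheta_h,\qquad t_{d,h}=K/h^2 .$$

The copy $h=h_d$ satisfies (7). Put $\Theta=\bigoplus_{d,h}\vartheta_h(N_d)$ and

$$\tilde\delta_j=Y_j'\Theta-\Theta Y_j=[Y_j,\Theta]+TV_j\Theta .$$

Then $\delta=\omega_{d,h}\tilde\delta$ on the copy $(d,h)$. Also $\|\tilde\delta_j\|\le C$, by (4) and $\|T\Theta\|\le1$.

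#### 3.5.2. Feasibility

For $|c|<\deg s$, we have

$$\tilde\delta_jc(Y)=TV_jc(Y)\Theta+Y_j'[\Theta,c(Y)]-[\Theta,Y_jc(Y)].$$

The commutators vanish if $h\le2K$. If $h\ge4K$, they have norm at most $C$ by (4). They also annihilate the levels below $h/2$, because $h/2+\deg s\le h$. On the remaining levels, $\vartheta_{h/4}$ equals $h/4$.

The vector $\hat p$ has the same component $v_d=p(Y_d)\eta_d$ in all copies of $\mathcal K_d$. So the $(d,h)$ component of $\delta_jc(Y)\hat p$ has norm at most

$$C\omega_{d,h}\Big(t_{d,h}\|\vartheta_h(N_d)v_d\|+h^{-1}\|\vartheta_{h/4}(N_d)v_d\|\Big),$$

where the second term is absent for $h\le2K$.

Let $y_{d,h}$ be the norm of the $(d,h)$ component of $T^{1/2}\chi\hat p$. Since $t_{d,h}\le1/K$ and $\omega_{d,h}=4^{\beta-1}\omega_{d,h/4}$, the last display is at most
$$CK^{-1/2}(y_{d,h}+4^{\beta-2}y_{d,h/4}).$$
Thus $\Lambda(p)^2\le CK^{-1}\|T^{1/2}\chi\hat p\|^2$, with $C$ independent of $K$. Fix $K$, depending only on $s$ and $\beta$, so that (14) holds.

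By (8) and Lemma 3.5, both pairs $(B,S)=(Y',I)$ and $(B,S)=(A,R)$ satisfy

$$B\in\mathcal D,\qquad S^*(s(Y)+T)S\preceq4s(B). \tag{18}$$

#### 3.5.3. Tangency

**Lemma 3.6.** *For both pairs, and for $\deg f\le k$, we have $\|Q_f(B,S^*\tilde\delta)\|\le Ck^2\|f\|$.*

*Proof.* Let $\nu=S^*\tilde\delta$. The operator $Ds(B\oplus Y)[H_\nu]$ is off-diagonal. Its upper right corner $W$ is obtained from $s$ by replacing each word $w$ with $\sum_{w=ax_jc}a(B)\nu_jc(Y)$. We claim that, for all $\tau>0$ and all vectors $u,v$,

$$\tau|\langle Wv,u\rangle|\le C\Big(\langle(s(Y)+T+\tau^2)Su,Su\rangle+\langle(s(Y)+\tau^2)v,v\rangle\Big). \tag{19}$$

By (18), this is the hypothesis of Lemma 2.3(c) at $B\oplus Y$. The lemma then follows from (11).

For $(B,S)=(Y',I)$, the sum telescopes, and $W$ equals

$$W_0=s(Y')\Theta-\Theta s(Y)=[s(Y),\Theta]+(s(Y')-s(Y))\Theta .$$

The function $t\mapsto e^{\mathrm it\Theta}s(Y)e^{-\mathrm it\Theta}$ is positive semidefinite. Taylor's formula and (4) therefore give
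$$\pm\mathrm i\tau[\Theta,s(Y)]\preceq s(Y)+C\tau^2.$$
An inequality $\pm Z\preceq Z'$ implies $2|\langle Zv,u\rangle|\le\langle Z'u,u\rangle+\langle Z'v,v\rangle$. This handles the first term of $W_0$.

On the copy $(d,h)$, the second term of $W_0$ has norm at most $Ct_{d,h}h=C\sqrt K\,t_{d,h}^{1/2}$. Its contribution is therefore at most
$$C\tau\|v\|\,\|T^{1/2}u\|\le C\big(\tau^2\|v\|^2+\langle Tu,u\rangle\big).$$
This proves (19) for the first pair.

For $(B,S)=(A,R)$, it suffices to take $u=[g]$. If $|a|<\deg s$, then (12) and (14) give
$$\|Ra^*(A)u-a^*(Y')Ru\|\le C\|T^{1/2}Ru\|.$$
Consequently,

$$|\langle Wv,u\rangle-\langle W_0v,Ru\rangle|\le C\|v\|\,\|T^{1/2}Ru\|,$$

and (19) follows from the first case. ∎

#### 3.5.4. Concluding the proof

Given $k\ge1$, let $\Omega$ equal $\omega_{d,h}$ on the copies with $h\le\max(k,2K)$, and $0$ on the others. On those other copies, $\Theta$ vanishes on the levels $\le k$. Hence (15) holds, and $\|\chi\eta\|\le2K\|\Omega\eta\|$.

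Use (16) and Lemma 3.6, and sum the geometric series in $h$. For $\deg f\le k$ this gives

$$|\psi(f)-\phi(f)|\le Ck^2\|f\|\sum_d\frac{\min(k,d+1)^{2\beta-2}}{(d+1)^{2\beta}}\,\|\eta_d\|^2 .$$

Telescope the best approximants of degree $2^i$ to write $F=\sum_{i\ge0}f_i$, with $\deg f_i\le2^i$ and $\|f_i\|\le M2^{-i\beta}$. By (17), condition (6) holds with

$$\varepsilon_d^2=CM\Big((d+1)^{-2\beta}\sum_{2^i\le d+1}2^{i\beta}+(d+1)^{-2}\sum_{2^i>d+1}2^{i(2-\beta)}\Big).$$

Since $\beta>2$, this is at most $C'M(d+1)^{-\beta}$. Apply Proposition 3.2 with $\alpha=\beta/2$, and then Proposition 2.4(b). ∎

## 4. The ball, the polydisc and free spectrahedra

For convex sets no inward displacement is needed, and the constants become universal.

**Theorem 4.1.** *Let $\mathcal D$ be the nc ball with weights $1$ and $1-\sum x_j^2$, the nc polydisc with weights $1$ and $1-x_j^2$, or a bounded free spectrahedron with weights $1$ and a monic hermitian pencil. Let $\beta>2$. Suppose $F\succeq0$ on $\mathcal D$, $\|F\|\le M$, and $E_d(F)\le M(d+1)^{-\beta}$ for all $d$. Then $F$ has a certificate with*

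$$E_d^s(G)\le C_\beta\sqrt M\,(d+1)^{-\beta/2}\qquad(d\ge0),$$

*where $C_\beta$ depends only on $\beta$.*

*Proof.* First let $s$ be affine linear with $s(0)=I$. The functions $\varrho\pm x_j$ are nonnegative at the scalar points of $\mathcal D$, so semidefinite programming duality gives (B) with $L=s$.

Take one copy of each $\mathcal K_d$, with $T=0$ and

$$\Theta_d=(N_d-\lfloor d/2\rfloor)_+,\qquad\chi=\bigoplus_d\omega_d\Theta_d,\qquad\omega_d=\frac2{d+1-\lfloor d/2\rfloor}\le\frac4{d+1}.$$

Then $Y'=Y$ and $\chi\eta=0$. Since $Q_s=0$, (9) and (13) give $s(A)\succeq\frac34R^*s(Y)R$. Put $\Theta=\bigoplus\Theta_d$ and $\tilde\delta=[Y,\Theta]$.

We claim that $S^*s(Y)S\preceq s(B)$ implies

$$\|Q_f(B,S^*\tilde\delta)\|\le k^2\|f\|\qquad(\deg f\le k). \tag{20}$$

Let $\gamma(t)=e^{\mathrm it\Theta}Ye^{-\mathrm it\Theta}$, with even part $\gamma_+$ and odd part $\gamma_-$. Define

$$\Gamma_0=\begin{pmatrix}\gamma_+&\gamma_-\\ \gamma_-&\gamma_+\end{pmatrix},\qquad\Gamma=\begin{pmatrix}B+S^*(\gamma_+-Y)S&S^*\gamma_-\\ \gamma_-S&\gamma_+\end{pmatrix}.$$

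The tuple $\Gamma_0(t)$ is unitarily equivalent to $\gamma(t)\oplus\gamma(-t)\in\mathcal D$. Since $s$ is affine,

$$s(\Gamma)=\big((s(B)-S^*s(Y)S)\oplus0\big)+(S\oplus I)^*s(\Gamma_0)(S\oplus I)\succeq0 .$$

By (3) and Bernstein's inequality, $\|(f\circ\Gamma)''(0)\|\le k^2\|f\|$. The lower right corner of this derivative is
$$2Q_f(B,S^*\tilde\delta)+Df(Y)[\gamma''(0)].$$
Subtracting the same expression for $S=0$ proves (20).

Apply (20) to $(Y,I)$ and to $(A,\frac{\sqrt3}2R)$. Condition (15) holds with $\Omega=\omega_d$ for $d<2k$ and $\Omega=0$ otherwise. So (16) gives

$$|\psi(f)-\phi(f)|\le\tfrac73k^2\|f\|\sum_{d<2k}\frac{16}{(d+1)^2}\|\eta_d\|^2 .$$

Expand $F=\sum f_i$ with $\deg f_i\le2^i$ and $\|f_i\|\le2^{\beta+1}M2^{-i\beta}$. Then (6) holds with
$$\varepsilon_d^2=38(d+1)^{-2}\sum_{2^{i+1}>d}4^i\|f_i\|\le C_\beta^2M(d+1)^{-\beta},$$
and Proposition 3.2 applies.

For the ball, let $x$ be the column of variables and use

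$$\begin{pmatrix}1&x^*\\x&I\end{pmatrix}=U^*\begin{pmatrix}1-x^*x&0\\0&I\end{pmatrix}U,\qquad U=\begin{pmatrix}1&0\\x&I\end{pmatrix}.$$

Multiplication by $U$ converts a certificate for the pencil into one for the ball. It preserves weighted norms and raises degrees by at most one. The case $d=0$ follows from $E_0^s(G)\le\|F\|^{1/2}$. For the polydisc, do this in each variable separately. ∎

**Remark 4.2.** For these convex sets, the hypotheses on $F$ need only be imposed on matrices. On matrices, the proof of Proposition 2.4(a) uses only finite amplifications. Compressing $X\in\mathcal D$ to $\mathcal V_d$ gives a matrix point of $\mathcal D$ and preserves $p(X)\eta$ for $\deg p\le d$. So polynomials have the same norms and lower bounds on matrices as on operators. Therefore $F$ extends to operators, remains positive semidefinite, and keeps the same $E_d(F)$.

**Remark 4.3.** Suppose $s$ is affine, only one $\eta_d$ is nonzero, $T=0$, and $\chi$ is twice the projection onto level $d+1$. Then $\delta_jc(Y)\eta=0$ for $|c|<d$. By (13), $\psi=\phi$ up to degree $2d+1$. An abrupt cutoff thus reproduces the exact moment matching of the flat extensions in [CKP12, HKM12].

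## 5. Optimization and examples

### 5.1. Consequences

For a hermitian $f$, let $f_\star$ be the infimum of $\langle f(X)\xi,\xi\rangle$ over $X\in\mathcal D$ and unit vectors $\xi$.

**Corollary 5.1.** *Let $\mathcal D$ be nonempty, bounded and regular, and let $f$ be a hermitian matrix polynomial. Then*

$$f_\star=\max\{\lambda: f-\lambda\text{ has an analytic certificate}\}.$$

*If $G$ is a certificate for $f-f_\star$, then a feasible pair $(X,\xi)$ is an optimizer exactly when $s(X)G(X)\xi=0$.*

*Proof.* Apply Theorem 3.1(1) to $f-f_\star$, and note that $\langle(f(X)-f_\star)\xi,\xi\rangle=\|s(X)^{1/2}G(X)\xi\|^2$. ∎

The theorem also identifies which commutative functions are smooth sums of squares.

**Corollary 5.2.** *A function on the closed unit ball of $\mathbb R^n$ has the form $\|u(t)\|^2+(1-|t|^2)\|v(t)\|^2$, with smooth $\ell^2$-valued maps $u,v$, if and only if it is the restriction to scalars of a smooth positive semidefinite nc function on the nc ball.*

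*Proof.* Given such an nc function, restrict its smooth certificate to scalars. Conversely, extend $u$ and $v$ to compactly supported smooth maps. Write $u(t)=\int\tilde u(y)e^{\mathrm iy\cdot t}dy$, and define
$$u(X)=\int\tilde u(y)\otimes e^{\mathrm i\sum y_jX_j}\,dy,$$
and likewise $v(X)$. The $k$-th derivative of the exponential is $O(|y|^k)$, so these nc functions are smooth. Take $F=u^*u+v^*(1-\sum x_j^2)v$. ∎

The Motzkin form has no such representation, since the lowest order Taylor terms would exhibit it as a sum of squares of cubic forms. Hence Theorem 3.1(1) and (2) fail in commuting variables.

### 5.2. Examples

**Example 5.3 (polynomial squares do not suffice).** Impose $1\preceq X\preceq2$, $1\preceq Y\preceq2$ and $q(X,Y)=Y^2-X^2\succeq0$. By §1.1, $F=y-x$ is positive semidefinite on this set.

The set is regular. With $V=(\frac54-X,\frac74-Y)$, each affine block $L$ satisfies $L+DL[V]\succeq\frac14$. Moreover $2q+Dq[V]=\frac72Y-\frac52X\succeq1$. So (1) holds with $4V$.

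Suppose $F$ had a finite certificate with Lipschitz coefficients, and let $g_1,\dots,g_m$ be those carrying the weight $q$. Take $X=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with distinct $\lambda_j\in(1,2)$. All other coefficients vanish at $(X,X)$, since $F$ vanishes there and their weights are invertible.

Let $J$ be the all-ones matrix, and differentiate the certificate along $(X,(X^2+tJ)^{1/2})$ at $t=0^+$. The terms with the other weights are $O(t^2)$, so

$$\frac1{\lambda_j+\lambda_l}=\sum_{i=1}^m\overline{g_i(\lambda_j,\lambda_j)}\,g_i(\lambda_l,\lambda_l).$$

The Cauchy matrix on the left is invertible. Thus $m\ge k$ for every $k$, which is impossible.

**Example 5.4 (half the derivatives is optimal).** On the ball, let $F=|x_1|^\beta$, where $\beta>2$ is not an integer. Jackson's theorem gives $E_d(F)=O(d^{-\beta})$. The same holds on a larger ball, so $F$ is $C^\beta$ by Proposition 2.4(b).

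At the scalar points $(t,0,\dots,0)$, every certificate satisfies $\|G\|\asymp|t|^{\beta/2}$ as $t\to0$. By Taylor's formula, the norm of a $C^\alpha$ map is either comparable to an integer power of $|t|$ or is $O(|t|^\alpha)$. So $G$ is not $C^\alpha$ near $0$ for any $\alpha>\beta/2$.

**Example 5.5 (regularity cannot be omitted).** Describe $[0,1]$ by $s=1\oplus x^3\oplus(1-x)$, and let $F=x$. In any certificate, the coefficients with weights $1$ and $1-x$ vanish at $0$. A Lipschitz certificate would therefore give $x=O(x^2)$.

## 6. Concluding remarks

On bounded regular sets, exact certificates do not require convexity once countably many analytic squares are allowed. The special feature of the ball and the polydisc is that a polynomial has a *finite* certificate, which is what makes a single semidefinite program possible in [CKP12]. Our theorem does not provide such a program for nonconvex sets.

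Regularity forces $\mathcal D^\circ$ to be dense. Equality constraints, including exact commutation relations, are therefore not covered. Theorem 3.1(3) does not treat $\beta\le2$. When $\beta/2$ is an integer, it gives the rate $d^{-\beta/2}$ and every interior Hölder exponent below $\beta/2$, but we make no claim about the endpoint class.
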